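\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\uS}{\underline{S}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\diag}{diag}

\title{One layer of implicit bias neurons has the power of arithmetic circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single hidden layer of standard neurons is a universal approximator, but it needs exponentially many units for functions that deeper networks compute easily. Implicit bias neural networks add a fixed lateral interaction to the neuron, at no cost in trainable parameters. Their universality has so far been proved only with a further hidden layer of standard neurons, and with no bound on the width. Here we remove that layer and determine, up to a polynomial in the width and the degree, what the implicit layer can do alone on polynomial targets. With uniform lateral weights and any fixed nonzero coupling in the well-posed range, every polynomial of degree $d$ computable with $S$ multiplications is approximated to arbitrary accuracy by $O((S+1)^{10}d^3)$ neurons. Conversely, every polynomial of degree $d$ approximable by $D$ neurons is a limit of polynomials computable with $D^2d^2/2$ multiplications. As a consequence, one implicit layer simulates, with polynomial overhead, all standard tanh or ReLU networks of constant depth and polynomially bounded weights, and it can be exponentially narrower than any single layer of standard neurons.
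\end{abstract}

\section*{Introduction}

It has been known since the late 1980s that one hidden layer of neurons, each applying a nonlinearity to an affine function of the input, can approximate any continuous function on a compact set \cite{Cybenko,Leshno,Pinkus}. For this standard model (SM) of the neuron, however, one layer is inefficient. Multiplying $N$ numbers to arbitrary accuracy takes exponentially many units \cite{Lin,Rolnick}, and additional layers can save an exponential factor even at constant accuracy \cite{Eldan,Safran,Zhu}.

Mohedano et al.~\cite{Mohedano} recently proposed changing the neuron instead. In their implicit bias neural network (IBNN), each unit receives a bias that depends on the differences between its own activity and the activities of the other units in its layer. They state that a single such layer is universal. The approximation theorem they prove concerns an IBNN layer followed by an SM layer, where the second layer undoes the first and then carries out the approximation, and it gives no bound on the width. They also count $D(D+2)$ SM neurons in one particular implementation of a first-order expansion of $D$ IBNN neurons. This suggests a quadratic advantage, but it is not a lower bound. We know of no later result on the expressivity of the model.

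Existing theory for related architectures does not settle the question. An equilibrium layer can reproduce a deep network by storing its weights in a trainable recurrent matrix \cite{Bai}. In the IBNN, as used in the experiments of \cite{Mohedano}, all lateral weights are equal and fixed, so there is no such matrix. Layer normalization is another fixed coupling between neurons, and universality and approximation rates are known for shallow networks built on it \cite{Ni25,Ni26}. We are not aware of any fixed coupling for which a single layer has been shown to simulate general arithmetic circuits.

Here we prove that the IBNN layer does so, and that on polynomial targets it does no more. Following Rolnick and Tegmark \cite{Rolnick}, we measure the width needed to approximate a polynomial to \emph{every} accuracy. We show that this width is polynomially related, given the degree, to the border circuit complexity of algebraic complexity theory \cite{BCS,Burgisser}.

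\section*{Results}

\subsection*{The model}

Given an input $x\in\R^N$, the activities of an IBNN layer of $D$ neurons solve
\begin{equation}\label{eq:model}
z_i=m_i\cdot x-b_i-\lambda\sum_{k=1}^D w_{ik}\,\sigma(z_k-z_i),\qquad i=1,\dots,D.
\end{equation}
We study networks consisting of this one layer and a linear readout $\sum_i c_i\phi(z_i)$. The trainable parameters are $m_i$, $b_i$ and $c_i$, as in the SM, which is the case $\lambda=0$.

Such networks are universal without any additional layer. This holds for every $\lambda$, every continuous non-polynomial $\phi$, every sigmoidal $\sigma$, and any prescribed nonnegative normalized lateral weights (Methods, Proposition~\ref{prop:uat}). That proof only makes the interaction harmless. To show that the interaction is useful, we take the setting of the experiments in \cite{Mohedano}:
\begin{equation}\label{eq:setting}
w_{ik}=\frac1D,\qquad \sigma(t)=\tanh(pt),\qquad \phi=\ReLU,\qquad p>0,\qquad \lambda<\frac1p .
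\end{equation}
Eq.~\eqref{eq:model} then has a unique solution (see Methods). We fix $p$ and $\lambda$, write $\cH_D$ for the set of functions computed on $X=[-1,1]^N$ with $D$ neurons, and write $\overline{\cH}_D$ for its closure in the uniform norm.

\subsection*{The width of one layer measures circuit complexity}

A polynomial is \emph{computable with $S$ multiplications} if it is an affine combination of $x_1,\dots,x_N,g_1,\dots,g_S$, where each $g_j$ is the product of two affine combinations of $x_1,\dots,x_N,g_1,\dots,g_{j-1}$. The coefficients may be complex, and the depth is unrestricted. The \emph{border complexity} $\uS(f)$ is the least $S$ such that $f$ is a coefficientwise limit of such polynomials.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume Eq.~\eqref{eq:setting} with $\lambda\neq0$, and let $f$ be a real polynomial in $N$ variables of degree at most $d$, where $d\ge1$.
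\begin{enumerate}
\item[(a)] If $D\ge C\,(\uS(f)+1)^{10}d^3$, then $f\in\overline{\cH}_D$.
\item[(b)] If $f\in\overline{\cH}_D$, then $\uS(f)\le D^2d^2/2$.
\end{enumerate}
\end{theorem}

The width in (a) does not depend on the accuracy, on $N$, on $p$ or on $\lambda$. Part (b) places no restriction on the size of the parameters. Hence a family of real polynomials, with polynomially bounded degree and number of variables, is approximable by single IBNN layers of polynomial width exactly when it lies in $\overline{\mathsf{VP}}$, the closure of Valiant's class of efficiently computable polynomials. Products of many matrices and the determinant \cite{Berkowitz} are examples.

\subsection*{Advantages over the standard neuron}

\subsubsection*{One layer replaces many}

Consider an SM network with $L$ hidden layers and $U$ hidden neurons, in which the absolute values of the weights and bias of each unit sum to at most $B$. One IBNN layer reproduces it to error $\epsilon$ with $CU^{10}k^{3L+10}$ neurons, where
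\[
k=O\big(BL\log(B/\epsilon)\big)\ \text{ for tanh networks},\qquad
k=O\big(LB^{L+1}/\epsilon\big)\ \text{ for ReLU networks}
\]
(Methods, Corollary~\ref{cor:deep}). The overhead is polynomial at every constant depth.

\subsubsection*{The gain is exponential}

The product $x_1\cdots x_N$ is approximated to every accuracy by $O(N^{13})$ IBNN neurons. One SM layer needs at least $\binom{N}{\lfloor N/2\rfloor}$ neurons, whatever its weights and continuous activation functions. Combined with a lower bound of Zhu and Ren \cite{Zhu}, our simulation also gives an exponential gap at constant accuracy (Methods, Corollary~\ref{cor:gap}).

\section*{Discussion}

Theorem~\ref{thm:main} shows that an interaction treating all pairs of neurons alike can carry an arbitrary wiring diagram. The proof first lets the resting activities be complex numbers. Near the poles of $\tanh$, a pair of neurons acts as a squaring element, and the linear connections between these elements can be programmed through the resting activities alone. The Taylor coefficients of the response are rational functions of the exponentials of the resting activities, with denominators that do not involve the input. Interpolation therefore recovers the complex response exactly from polynomially many real ones, and these fit side by side in one real layer.

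The result concerns representation only. The exponents and the constant $C$ are large and have not been optimized. The biases and readout weights grow without bound as the error tends to zero, and the filters $m_i$ are not tied as in a convolutional layer. We make no claim about training or numerical stability.

Two questions remain. The first is whether the dependence on $d$ in part (a) can be removed, which would extend the polynomial overhead to tanh networks of unbounded depth. The second is to find explicit polynomials of low degree that are hard for one IBNN layer. The theorem indicates that this is difficult: a superpolynomial width bound for the permanent is equivalent to the conjecture $\mathsf{VNP}\not\subseteq\overline{\mathsf{VP}}$ \cite{Burgisser,Mulmuley}.

\section*{Methods}

\subsection*{Universality without a second layer}

\begin{proposition}\label{prop:uat}
Let $\phi$ be continuous and not a polynomial, let $\sigma$ be continuous and bounded with a limit $\sigma(\infty)$ at $+\infty$, and let $\lambda\in\R$. For each $D$ fix nonnegative weights $w_{ik}$ with $\sum_kw_{ik}=1$. Let $f$ be continuous on a compact subset of $\R^N$ and let $\epsilon>0$. For all large $D$ there are $m_i,b_i,c_i$ such that $|f(x)-\sum_ic_i\phi(z_i)|<\epsilon$ for every $x$ in that set and every solution $z$ of Eq.~\eqref{eq:model}.
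\end{proposition}

\begin{proof}
Solutions exist by Brouwer's theorem. By \cite{Leshno}, some sum of $n$ terms $c_i\phi(y_i(x))$, with $y_i$ affine, is within $\epsilon/2$ of $f$. Averaging over all sets of $n$ neurons gives a set $I$ with
\[
\sum_{i,k\in I,\ i\ne k}w_{ik}\le \frac{n(n-1)}{D-1}.
\]
Index the $n$ terms by $I$, and give neuron $i\in I$ the affine input
$y_i(x)+\lambda w_{ii}\sigma(0)+\lambda\sigma(\infty)\sum_{k\notin I}w_{ik}$.
Give all other neurons the constant input $T$ and readout weight zero. Every activity is within $|\lambda|\|\sigma\|_\infty$ of its input, so $z_k-z_i\to\infty$ uniformly as $T\to\infty$, for $i\in I$ and $k\notin I$. Hence
\[
|z_i-y_i(x)|\le|\lambda|\|\sigma\|_\infty \frac{n(n-1)}{D-1}+o(1),\qquad i\in I.
\]
Take $D$ large, then $T$ large, and use the uniform continuity of $\phi$ on bounded sets.
\end{proof}

\subsection*{Model solution and independent blocks}

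From now on we assume Eq.~\eqref{eq:setting} with $\lambda\ne0$. Replacing $z$ by $pz$ and $\lambda$ by $p\lambda$ does not change $\cH_D$, so we take $p=1$ and $\lambda<1$. Put $\kappa=-\lambda/D$. A \emph{block} of size $n\le D$ is a set of equations
\begin{equation}\label{eq:block}
z_i-\kappa\sum_{k=1}^n\tanh(z_k-z_i)=y_i(x),\qquad i=1,\dots,n,
\end{equation}
with real affine inputs $y_i$. The whole layer is a block of size $D$.

The Jacobian of the left side is $I+\kappa\cL$, where $\cL$ is the graph Laplacian with weights $\sech^2(z_k-z_i)\in(0,1]$. Since $0\preceq\cL\preceq nI$, we have
\begin{equation}\label{eq:pd}
I+\kappa\cL\succeq\min(1,1-\lambda)\,I .
\end{equation}
The left side of Eq.~\eqref{eq:block} is thus strongly monotone. It is a bijection of $\R^n$ whose inverse is Lipschitz and real analytic.

\begin{proposition}\label{prop:blocks}
Given blocks of total size less than $D$, every real affine combination of their activities belongs to $\overline{\cH}_D$.
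\end{proposition}

\begin{proof}
Add blocks of size one with input zero until the total size is $D$, and number the blocks $r=1,2,\dots$. Let $n_{<r}$ and $n_{>r}$ be the numbers of neurons in earlier and later blocks. In the full layer, give neuron $i$ of block $r$ the input $y_i(x)+rT-\kappa(n_{>r}-n_{<r})$. If $z_i(x)$ is its activity in the isolated block, then the values $z_i(x)+rT$ solve the equations of the full layer up to an error $O(e^{-2T})$, uniformly on $X$. As the inverse is Lipschitz, they are within $O(e^{-2T})$ of the true activities. For large $T$ all activities are positive, and ReLU acts as the identity. An added neuron has activity $rT+O(e^{-2T})$. A bounded readout weight on it cancels the offsets and supplies the required constant. Let $T\to\infty$.
\end{proof}

\subsection*{From complex to real activities}

Fix $N$ and $d$. A \emph{system} $G$ is an $n$-tuple of complex formal power series in $n$ unknowns, without constant terms. It is \emph{regular} if its linear part $J$ is invertible. In that case, for $A\in\C^{n\times N}$, the equation $G(\xi)=Ax$ has a unique formal solution $\xi=\sum_{m\ge1}\xi^{(m)}$, with $\xi^{(m)}$ homogeneous of degree $m$ in $x$. If $G^{(l)}$ is the symmetric multilinear map giving the terms of degree $l$ in $G$, then
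\begin{equation}\label{eq:rec}
\xi^{(1)}=J^{-1}Ax,\qquad
\xi^{(m)}=-J^{-1}\sum_{l=2}^m\ \sum_{m_1+\dots+m_l=m}G^{(l)}\big(\xi^{(m_1)},\dots,\xi^{(m_l)}\big).
\end{equation}
Let $\cP(G)$ be the set of polynomials $c^{\mathsf T}(\xi^{(1)}+\dots+\xi^{(d)})$, over all $c\in\C^n$ and all $A$. Three rules follow from the definition and Eq.~\eqref{eq:rec}.
\begin{itemize}
\item[(R1)] Invertible linear changes of the unknowns and of the equations preserve $\cP(G)$. In particular we may \emph{rescale by $\gamma\neq0$}, passing to $G(\gamma\xi)/\gamma$. This multiplies the terms of degree $l$ by $\gamma^{l-1}$.
\item[(R2)] If $G_\eta\to G$ coefficientwise as $\eta\to0$ and $G$ is regular, then $G_\eta$ is regular for small $\eta$, and each element of $\cP(G)$ is a limit of elements of $\cP(G_\eta)$.
\item[(R3)] Suppose that some equations of $G$ are linear and, with right side zero, determine as many unknowns in terms of the others. If $G'$ is the system left after eliminating these unknowns, then $\cP(G')\subseteq\cP(G)$.
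\end{itemize}

For $\theta\in\C$ and $\zeta\in\C^n$ with all $\cosh(\zeta_k-\zeta_i)\ne0$, define
\begin{equation}\label{eq:germ}
G^{\theta,\zeta}_i(\xi)=\xi_i-\theta\sum_{k=1}^n\big[\tanh(\zeta_k-\zeta_i+\xi_k-\xi_i)-\tanh(\zeta_k-\zeta_i)\big].
\end{equation}
This describes deviations from the resting activities $\zeta$ in a block with complex coupling $\theta$. Let $\cV_n$ be the closure of the union of the sets $\cP(G^{\theta,\zeta})$ over all regular systems of this form. We call a regular system $G$ \emph{$n$-realizable} if $\cP(G)\subseteq\cV_n$.

The next proof uses two classical devices: interpolation in an auxiliary parameter, as in Ben-Or's formulas for the elementary symmetric polynomials (see \cite{Nisan}), and extraction of Taylor coefficients by finite differences \cite{Leshno,Pinkus}.

\begin{proposition}\label{prop:real}
If $f\in\cV_n$ has real coefficients and $c_0\in\R$, then $f+c_0\in\overline{\cH}_D$ for every $D\ge500\,n^5d^3$.
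\end{proposition}

\begin{proof}
Fix $D$, and with it $\kappa\neq0$. By (R2), it suffices to show that $\operatorname{Re}f+c_0\in\overline{\cH}_D$ when $f\in\cP(G^{\theta,\zeta})$ and $\theta\notin\R$. Let $f$ be given by $c$ and $A$.

\emph{A rational family.} Put $\tau_*=\theta/\kappa\notin\R$. Every complex number is the value at $\tau_*$ of a real affine function. Choose a real affine matrix function $A(\tau)$ with $A(\tau_*)=A$. Choose also real quadratic polynomials $u_i(\tau)$, positive on $\R$, with $u_i(\tau_*)=e^{2\zeta_i}$. Positivity is obtained by adding a large multiple of $(\tau-\tau_*)(\tau-\bar\tau_*)$. Set
\[
t_{ik}(\tau)=\frac{u_k(\tau)-u_i(\tau)}{u_k(\tau)+u_i(\tau)},
\qquad\text{so that}\qquad t_{ik}(\tau_*)=\tanh(\zeta_k-\zeta_i).
\]
The $l$-th derivative of $\tanh$ is a polynomial of degree $l+1$ in $\tanh$. In the Taylor coefficients of Eq.~\eqref{eq:germ}, replace $\theta$ by $\kappa\tau$ and $\tanh(\zeta_k-\zeta_i)$ by $t_{ik}(\tau)$. This gives a system with coefficients in $\R(\tau)$ and linear part
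\[
J(\tau)=I+\kappa\tau\sum_{i<k}(1-t_{ik}^2)(\mathbf e_i-\mathbf e_k)(\mathbf e_i-\mathbf e_k)^{\mathsf T}.
\]
Let $\xi^{(m)}(x;\tau)$ be given by Eq.~\eqref{eq:rec} with input matrix $A(\tau)$.

\emph{Degree bound.} Let $\Pi=\prod_{i<k}(u_i+u_k)$, which has degree at most $n(n-1)$. Each quantity $\kappa\tau(1-t_{ik}^2)$ multiplies a matrix of rank one. Every minor of $J$ is therefore affine in each of these quantities, and has total degree at most $n$ in them. Hence $\Pi^2$ times any minor is a polynomial in $\tau$ of degree at most $2n(n-1)+n$. In particular $Q=\Pi^3\det J$ is a polynomial divisible by $\Pi$, with $\deg Q\le3n^2-2n$ and $Q(\tau_*)\ne0$.

Say that a rational function has \emph{level $e$} if it can be written as $P/Q^e$ with $\deg P\le3n^2e$. Level $e$ implies level $e+1$, sums preserve a level, and levels add under products. The functions $\tau$ and $t_{ik}$ and the entries of $J^{-1}$ have level $1$, so the coefficients of $G^{(l)}$ have level $l+2$. By induction, the coefficients of $\xi^{(m)}$ have level $7m-5$. Indeed, this holds for $m=1$, and for $l\ge2$ a term of Eq.~\eqref{eq:rec} has level
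\[
1+(l+2)+(7m-5l)\le7m-5 .
\]
Thus, for $m\le d$, $Q^{7d}\xi^{(m)}$ is a polynomial in $\tau$ of degree less than $R=21n^2d+1$.

For $r=1,\dots,R$ we have $\Pi(r)>0$. Also $J(r)$ is positive definite, by the argument for Eq.~\eqref{eq:pd}, because $rn\le D$. So $Q(r)\ne0$, and Lagrange interpolation gives $\alpha_r\in\C$, independent of $x$ and $m$, with
\begin{equation}\label{eq:interp}
\xi^{(m)}(x;\tau_*)=\sum_{r=1}^R\alpha_r\,\xi^{(m)}(x;r),\qquad 1\le m\le d .
\end{equation}

\emph{Real blocks.} Put $\zeta_i(r)=\frac12\log u_i(r)\in\R$. Form a block of size $rn$ with $r$ copies of each of the inputs
\[
y_i(x)=\zeta_i(r)-\kappa r\sum_{k=1}^nt_{ik}(r)+(A(r)x)_i .
\]
By uniqueness, copies have equal activities, which we write as $\zeta_i(r)+\xi_i(x;r)$. The function $\xi(x;r)$ is real analytic, vanishes at $x=0$, and solves $G^{\kappa r,\zeta(r)}(\xi)=A(r)x$. Its Taylor components are therefore the $\xi^{(m)}(x;r)$.

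For small $\eta>0$, solve the Vandermonde system $\sum_{j=1}^d\beta_j(j\eta)^m=1$, $1\le m\le d$. Its solution is real and of size $O(\eta^{-d})$. Taylor's theorem and Eq.~\eqref{eq:interp} give, uniformly on $X$,
\[
\sum_{r=1}^R\sum_{j=1}^d\beta_j\operatorname{Re}(\alpha_rc)^{\mathsf T}\xi(j\eta x;r)=\operatorname{Re}f(x)+O(\eta).
\]
The left side is an affine combination of the activities of blocks of total size $dnR(R+1)/2\le484\,n^5d^3<D$. Apply Proposition~\ref{prop:blocks} and let $\eta\to0$.
\end{proof}

\subsection*{Expressivity}

Squares of vectors are taken coordinatewise. We use the even meromorphic function
\[
\Gamma(t)=\sech^2t+\csch^2t .
\]
Its poles are the zeros of $\sinh2t$, and $\Gamma(t)-t^{-2}$ is holomorphic at $0$.

\subsubsection*{A pair of neurons computes a square}

\begin{proposition}\label{prop:pairs}
Let $s_1,\dots,s_m\in\C$ satisfy $\sinh2(s_j-s_l)\ne0$ for $j\ne l$, and let $e_1,\dots,e_m\in\{\pm1\}$. Let $H$ be an invertible matrix with $H_{jl}=\Gamma(s_j-s_l)$ for $j\ne l$ and with any diagonal. Then the system
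\[
(H\psi)_j+e_j\psi_j^2,\qquad j=1,\dots,m,
\]
is $2m$-realizable.
\end{proposition}

\begin{proof}
Let $\eta>0$ be small and put $\theta=\eta^2/2$. Index $2m$ neurons by $j\pm$, with resting activities
\[
\zeta_{j-}=s_j,\qquad\zeta_{j+}=s_j+\iu\pi/2+\delta_j .
\]
Here $\delta_j=-e_j\eta(1+o(1))$ is chosen so that
\begin{equation}\label{eq:tune}
\frac{2}{\sinh^2\delta_j}=\frac1\theta+H_{jj}+h_j,
\qquad h_j=\sum_{l\ne j}\big[\sech^2(s_l-s_j)-\csch^2(s_l-s_j)\big].
\end{equation}
Use the unknowns $a_j=\xi_{j+}-\xi_{j-}$ and $a_j'=\xi_{j+}+\xi_{j-}$. Since $\tanh(t\pm\iu\pi/2)=\coth t$, Eq.~\eqref{eq:germ} reads
\[
G_{j\pm}=\xi_{j\pm}\pm\theta\,[\coth(\delta_j+a_j)-\coth\delta_j]-\theta E_{j\pm},
\]
where $E_{j\pm}$ collects the terms coming from the other pairs. The hypothesis on the $s_j$ ensures that every Taylor coefficient of $E_{j\pm}$ converges as $\eta\to0$. The linear part tends to
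\[
\sum_{l\ne j}\big[\sech^2(s_l-s_j)\,(\xi_{l\pm}-\xi_{j\pm})-\csch^2(s_l-s_j)\,(\xi_{l\mp}-\xi_{j\pm})\big].
\]
Consequently the linear part of $E_{j+}-E_{j-}$ tends to $\sum_{l\ne j}H_{jl}a_l-h_ja_j$.

Replace the two equations of pair $j$ by
\begin{align*}
G_{j+}+G_{j-}&=a_j'-\theta(E_{j+}+E_{j-}),\\
-\theta^{-1}(G_{j+}-G_{j-})&=-\theta^{-1}a_j-2[\coth(\delta_j+a_j)-\coth\delta_j]+E_{j+}-E_{j-},
\end{align*}
and rescale by $\gamma=\eta^3/2$. The first expression tends to $a_j'$. By Eq.~\eqref{eq:tune}, the linear part of the second tends to $(Ha)_j$. The nonlinear terms of $E_{j\pm}$ tend to zero. For $\nu\ge2$, the coefficient of $a_j^\nu$ coming from $\coth$ is
\[
-2(-1)^\nu\delta_j^{-\nu-1}\gamma^{\nu-1}(1+o(1)).
\]
This tends to $e_j$ for $\nu=2$, and it is $O(\eta^{2\nu-4})$ for $\nu\ge3$. The limit is the regular system formed by $(Ha)_j+e_ja_j^2$ and $a_j'$, for $j=1,\dots,m$. Rules (R1)--(R3) finish the proof.
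\end{proof}

\subsubsection*{Resting activities program arbitrary connections}

In Proposition~\ref{prop:pairs} only the diagonal of $H$ is free. We now use that freedom to obtain every symmetric matrix.

\begin{proposition}\label{prop:wiring}
For $q\ge2$ and every symmetric $K\in\C^{q\times q}$, the system $\psi-K\psi^2$ is $(3q^2-q)$-realizable.
\end{proposition}

\begin{proof}
Put $M=q(q-1)/2$. We apply Proposition~\ref{prop:pairs} to $q$ small rings of $q$ points each and $M$ auxiliary points. This uses $2(q^2+M)=3q^2-q$ neurons.

\emph{Step 1: choice of the points.} Let $s_i=\rho i$ for $i=1,\dots,q$, with $\rho>0$, and define
\[
g_i(t)=\frac{\Gamma^{(q-1)}(s_i-t)}{(q-1)!}.
\]
The only real pole of $g_i$ is $s_i$, with principal part $q(t-s_i)^{-q-1}$. For fixed $i$, consider the square matrix with entries $g_j^{(k)}(s_i)$, where $j\ne i$ and $0\le k\le q-2$. After row $k$ is multiplied by a nonzero constant times $\rho^{q+1+k}$, the matrix tends as $\rho\to0$ to $\big((i-j)^{-q-1-k}\big)_{k,j}$. Up to column scaling this is a Vandermonde matrix with distinct nodes $1/(i-j)$. Fix $\rho$ so small that all $q$ of these matrices are invertible.

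The $M$ products $g_ig_j$, $i<j$, are then linearly independent. Suppose that $\sum_{i<j}\Lambda_{ij}g_ig_j=0$, and put $\Lambda_{ji}=\Lambda_{ij}$. The terms not involving $g_i$ are holomorphic at $s_i$. So $\sum_{j\ne i}\Lambda_{ij}g_j$ vanishes to order at least $q+1$ there, and invertibility gives $\Lambda_{ij}=0$ for all $j\neq i$. We can therefore choose distinct real points $t_1,\dots,t_M>s_q$ such that, with $V_{il}=g_i(t_l)$,
\begin{equation}\label{eq:indep}
\text{the $M\times M$ matrix }\ (V_{il}V_{jl})_{(i<j),\,l}\ \text{ is invertible.}
\end{equation}

\emph{Step 2: collapsing the rings.} Let $\omega=e^{2\pi\iu/q}$. Consider the system of Proposition~\ref{prop:pairs} for the points $t_l$ and $s_i+\eta\omega^a$, $0\le a<q$, with $\eta>0$ small. Give the points $t_l$ the sign $1$. On every ring use signs $e_a$ such that $\mu=\sum_ae_a\omega^{3a}\ne0$. Such signs exist because flipping $e_0$ changes $\mu$.

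Call the unknown at $t_l$ $\chi_l$, and write the unknown at $s_i+\eta\omega^a$ as $\omega^a\varphi_{ia}$. Multiply the equation of the latter point by $\omega^a$, and call the result $F_{ia}$. For $b\ne a$, the coefficient of $\varphi_{ib}$ in $F_{ia}$ is
\[
\omega^{a+b}\,\Gamma\big(\eta(\omega^a-\omega^b)\big)=-\eta^{-2}|\omega^a-\omega^b|^{-2}+O(1).
\]
Given any $h_1,\dots,h_q\in\C$, choose the free diagonal entries so that the $q\times q$ matrix of ring $i$ equals
\[
\eta^{-2}\cL_\eta+q\eta^{2q-2}h_iI,
\]
where $\cL_\eta$ is symmetric with zero row sums. Then $\cL_\eta\to\cL_0$, the Laplacian of a complete graph with positive weights. In particular $\cL_0$ is invertible on vectors of sum zero.

Change the unknowns by
\[
\varphi_{ia}=q^{-1}\eta^{1-q}\alpha_i+\beta_{ia},\qquad\sum_a\beta_{ia}=0,
\]
and replace the equations of ring $i$ by
\[
F_i^0=q^{-1}\eta^{1-q}\sum_aF_{ia},\qquad
F_i'=\eta^2\Big(F_{ia}-q^{-1}\sum_bF_{ib}\Big)_a .
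\]
Here $F_i'$, like $\beta_i$, takes values in the $(q-1)$-dimensional space of vectors of sum zero. For $g$ holomorphic near $s$, Taylor expansion gives
\begin{equation}\label{eq:average}
q^{-1}\eta^{1-q}\sum_a\omega^ag(s+\eta\omega^a)\longrightarrow\frac{g^{(q-1)}(s)}{(q-1)!}.
\end{equation}
Use Eq.~\eqref{eq:average} in one variable, or in both variables for the coupling of $\alpha_i$ to $\alpha_j$. It shows that all linear coefficients between different rings, and between rings and auxiliary points, converge. The coefficient of $\chi_l$ in $F_i^0$ tends to $V_{il}$, and so does that of $\alpha_i$ in the equation of $t_l$. Ring $i$ itself contributes exactly $h_i\alpha_i$ to the linear part of $F_i^0$. The linear part of $F_i'$ tends to $\cL_0\beta_i$.

The quadratic part of $F_{ia}$ is $e_a\omega^{3a}\varphi_{ia}^2$. Hence the coefficient of $\alpha_i^2$ in $F_i^0$ is $\mu q^{-3}\eta^{3-3q}$, and every other quadratic coefficient in the system is $O(\eta^{2-2q})$. There are no terms of higher degree. Rescale by $\gamma=q^3\eta^{3q-3}/\mu$ and let $\eta\to0$. In the limit the equations $F'_i$ become $\cL_0\beta_i$, and with right side zero they force $\beta=0$. The remaining equations are then
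\begin{equation}\label{eq:reduced}
H_0\alpha+V\chi+\alpha^2,\qquad V^{\mathsf T}\alpha+H_1\chi .
\end{equation}
The matrices $H_0$ and $H_1$ are symmetric. Their off-diagonal entries are fixed by Step 1, and their diagonals are arbitrary.

Suppose that $H_1$ and $\Sigma=H_0-VH_1^{-1}V^{\mathsf T}$ are invertible. The linear part of the limit system is block triangular, and its diagonal blocks are the copies of $\cL_0$ and the linear part of Eq.~\eqref{eq:reduced}. So the limit is regular. By (R2) the approximating systems are regular for small $\eta$, and Proposition~\ref{prop:pairs} applies to them. Eliminating $\beta$ and $\chi$ shows that $\Sigma\alpha+\alpha^2$ is $(3q^2-q)$-realizable. By (R1), so is $\alpha+\Sigma^{-1}\alpha^2$.

\emph{Step 3: the matrices $\Sigma$ are dense.} Write $H_1=\diag(\nu)^{-1}+O_1$, where $O_1$ is the fixed off-diagonal part. Then
\[
VH_1^{-1}V^{\mathsf T}=V\big(I+\diag(\nu)O_1\big)^{-1}\diag(\nu)\,V^{\mathsf T}.
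\]
The entries above the diagonal on the right define a rational map from $\C^M$ to $\C^M$, holomorphic at $\nu=0$. Its derivative there is the matrix in Eq.~\eqref{eq:indep}, so the map is dominant. By Chevalley's theorem, the image of a nonempty Zariski open set under a dominant map contains a nonempty Zariski open set, and is therefore dense in the usual topology. Apply this to the set where all $\nu_l\ne0$ and $H_1$ is invertible. As the diagonal of $H_0$ is free, the attainable $\Sigma$ are dense among complex symmetric matrices. The same then holds for the matrices $-\Sigma^{-1}$ with $\Sigma$ attainable and invertible. The system $\psi-K\psi^2$ is regular for every $K$, so (R2) gives the claim.
\end{proof}

\subsubsection*{Simulation of circuits}

The last step makes a triangular system symmetric by doubling its variables. A doubling with the same purpose is used in work on the Jacobian conjecture \cite{deBondt}.

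\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $S=\uS(f)$, $q=4S+2$ and $n=3q^2-q$. Let $\tilde f$ be computable with $S$ multiplications. Expanding out the constant terms one product at a time, we may assume that $g_j=\ell_j\ell_j'$, where $\ell_j$ and $\ell_j'$ are homogeneous linear forms in $x,g_1,\dots,g_{j-1}$. Then $\tilde f-\tilde f(0)$ is a linear form in $x,g_1,\dots,g_S$. Set
\[
v_{2j-1}=\tfrac12(\ell_j+\ell_j'),\qquad v_{2j}=\tfrac12(\ell_j-\ell_j'),\qquad v_{2S+1}=\tilde f-\tilde f(0).
\]
Since $g_j=v_{2j-1}^2-v_{2j}^2$, we have $v=Ax+Pv^2$ for suitable matrices $A$ and $P$. The $q\times q$ matrix
\[
K=\frac12\begin{pmatrix}P+P^{\mathsf T}&P-P^{\mathsf T}\\P^{\mathsf T}-P&-P-P^{\mathsf T}\end{pmatrix}
\]
is symmetric, and $\psi=(v,-v)$ solves $\psi-K\psi^2=(Ax,-Ax)$ with $\psi(0)=0$. By Proposition~\ref{prop:wiring}, the truncation of $\tilde f-\tilde f(0)$ to degree $d$ lies in $\cV_n$. Letting $\tilde f\to f$ gives $f-f(0)\in\cV_n$. Proposition~\ref{prop:real} now proves the claim, with $C=500\cdot3^5\cdot4^{10}$.
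\end{proof}

\subsection*{Limits of a single layer}

The parameters of a convergent sequence of networks may diverge, so its derivatives need not converge everywhere. We use the familiar principle that they converge at most points when the family is tame. The real field with the exponential function is o-minimal \cite{Wilkie}. By cell decomposition \cite[Chapters 3 and 7]{vdD}, every family of functions $\R\to\R$ definable in this structure has the following property. There is an integer $k_0$ such that, after removing at most $k_0$ points, each member of the family is $C^1$ with monotone derivative on every remaining interval.

\begin{proposition}\label{prop:jets}
Let $F_n\in\cH_D$ converge uniformly on $X$ to a polynomial $f$. There are a subsequence and an interior point $x_0$ of $X$ such that, along the subsequence, each $F_n$ is a linear combination of its activities near $x_0$, and $\partial^\alpha F_n(x_0)\to\partial^\alpha f(x_0)$ for all $|\alpha|\le d$.
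\end{proposition}

\begin{proof}
Each activity is analytic on $\R^N$, so it is either identically zero or nonzero outside a closed null set. Hence, near each point of an open set of full measure, $F_n$ is a linear combination of its activities and is analytic.

We show by induction on $|\alpha|\le d$ that $\partial^\alpha F_n\to\partial^\alpha f$ in measure on $X$. This is clear for $\alpha=0$. Assume it for some $\alpha$ with $|\alpha|<d$. For a network $F$, let $g$ equal $\partial^\alpha F$ at points near which $F$ is $C^d$, and zero elsewhere. This function is definable jointly in $x$ and the parameters of $F$. One integer $k_0$ therefore serves for its restrictions to all lines parallel to the $j$-th axis, for all networks of width $D$.

Fix $h>0$. If the segment from $x-h\mathbf e_j$ to $x+h\mathbf e_j$ lies in $X$ and avoids the removed points, then $\partial_jg(x)$ lies between the backward and forward difference quotients of $g$ with step $h$. By Fubini's theorem, this holds outside a subset of $X$ of measure at most $2^N(k_0+1)h$. Along the sequence $F_n$, these quotients converge in measure to those of $\partial^\alpha f$, which are within $O(h)$ of $\partial_j\partial^\alpha f$. Letting $n\to\infty$ and then $h\to0$ completes the induction.

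A subsequence converges almost everywhere for all $|\alpha|\le d$, and almost every $x_0$ has the stated properties.
\end{proof}

We now compute a Taylor polynomial one homogeneous component at a time, following Strassen \cite{Strassen}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Proposition~\ref{prop:jets}, $f$ is a coefficientwise limit of Taylor polynomials of degree $d$, at $x_0$, of linear combinations of activities. It suffices to compute each of these with at most $D^2d^2/2$ multiplications.

A superscript $(m)$ denotes the homogeneous component of degree $m$ in $x-x_0$. Components of degree zero are constants. For a pair $i,k$, put $v=z_k-z_i$, $t=\tanh v$ and $s=1-t^2$. Euler's identity and the chain rule give, for $m\ge1$,
\[
t^{(m)}=s^{(0)}v^{(m)}+r_{ik}^{(m)},\qquad
r_{ik}^{(m)}=\frac1m\sum_{j=1}^{m-1}j\,v^{(j)}s^{(m-j)} .
\]
We also have
\[
s^{(m)}=-2t^{(0)}t^{(m)}-\sum_{j=1}^{m-1}t^{(j)}t^{(m-j)}.
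\]
The component of degree $m$ of Eq.~\eqref{eq:block} is
\[
(I+\kappa\cL)z^{(m)}=y^{(m)}+\kappa\Big(\sum_kr_{ik}^{(m)}\Big)_i ,
\]
where the matrix is evaluated at $x_0$ and is invertible by Eq.~\eqref{eq:pd}. Given the lower components, we compute in turn $r^{(m)}$, $z^{(m)}$, $t^{(m)}$ and $s^{(m)}$. This takes $2(m-1)$ multiplications per unordered pair, and all other operations are linear. The total over $m\le d$ is $\binom D2d(d-1)\le D^2d^2/2$.
\end{proof}

For $\lambda=0$ the activities are affine, so Proposition~\ref{prop:jets} shows that $\overline{\cH}_D$ contains no nonlinear polynomial. The hypothesis $\lambda\ne0$ in part (a) is therefore necessary.

\subsection*{Comparison with standard networks}

\begin{corollary}\label{cor:deep}
Let $F$ be computed on $X$ by an SM network with $L$ hidden layers, $U$ hidden neurons and an affine output. Suppose that for every unit, including the output, the absolute values of the weights and the bias sum to at most $B$, where $B\ge2$. Let $0<\epsilon\le1$. Then $F$ is within $\epsilon$ of an element of $\cH_D$ for every $D\ge CU^{10}k^{3L+10}$. Here $k=O(BL\log(B/\epsilon))$ if the activation is $\tanh$, and $k=O(LB^{L+1}/\epsilon)$ if it is ReLU, with absolute implied constants.
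\end{corollary}

\begin{proof}
We replace every activation by a polynomial of degree at most $k$. The resulting polynomial has degree at most $k^L$ and is computable with $U(k-1)$ multiplications. By Theorem~\ref{thm:main}(a), it suffices to make it $\epsilon/2$-close to $F$. Let $\Delta_\ell$ be the largest error in layer $\ell$, with $\Delta_0=0$. Both activations are $1$-Lipschitz.

For $\tanh$, put $\delta=\epsilon/(2B^{L+1})$. The function is holomorphic and bounded on the strip $|\operatorname{Im}t|\le\pi/4$. By Bernstein's theorem \cite[Theorem 8.2]{Trefethen}, degree $k=O(B\log(B/\delta))$ gives error at most $\delta$ on $[-2B,2B]$. By induction, all arguments lie in this interval, $\Delta_\ell\le B\Delta_{\ell-1}+\delta$, and $\Delta_\ell\le\delta(B^\ell-1)\le1$.

For ReLU, put $\delta=\epsilon/(2LB^{L+1})$. The true values in layer $\ell$ are at most $B^\ell$. By Jackson's theorem, degree $k=O(1/\delta)$ gives error at most $\delta B^\ell$ on $[-2B^\ell,2B^\ell]$. By induction, all arguments in layer $\ell$ lie in this interval, and $\Delta_\ell\le B\Delta_{\ell-1}+\delta B^\ell\le\ell\delta B^\ell\le B^\ell$.

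In both cases the output error is at most $B\Delta_L\le\epsilon/2$.
\end{proof}

A \emph{ridge function} is a function $h(a\cdot x)$ with $h$ continuous. An SM layer of width $D$ with continuous activations computes a sum of $D$ ridge functions. The lower bounds below are not new. The first is the partial derivative argument \cite{Nisan}, used for smooth activations in \cite{Lin,Rolnick}, and the second is quoted from \cite{Zhu}.

\begin{corollary}\label{cor:gap}
\begin{enumerate}
\item[(i)] The product $x_1\cdots x_N$ lies in $\overline{\cH}_D$ for all $D\ge CN^{13}$. It is not a uniform limit on $X$ of sums of fewer than $\binom N{\lfloor N/2\rfloor}$ ridge functions.
\item[(ii)] There are $c>0$ and, for all large $N$, functions $F_N:X\to[0,1]$ with the following properties. One IBNN layer of width $(N/\epsilon)^{O(1)}$ approximates $F_N$ uniformly to error $\epsilon\in(0,1]$. Every sum of at most $e^{cN}$ ridge functions has mean squared error at least $1/8$ under the uniform distribution on $X$.
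\end{enumerate}
\end{corollary}

\begin{proof}
(i) The upper bound is Theorem~\ref{thm:main}(a) with $\uS\le N-1$ and $d=N$. For the lower bound, let $k=\lfloor N/2\rfloor$, and suppose that sums $g_n$ of fewer than $\binom Nk$ ridge functions converge uniformly to the product. By counting dimensions, there is a multilinear homogeneous polynomial $P_n$ of degree $k$, with coefficient norm one, that vanishes at all the directions used by $g_n$. Then $P_n(\partial)g_n=0$ in the sense of distributions. Along a subsequence $P_n\to P\neq0$, so $P(\partial)(x_1\cdots x_N)=0$ in the interior of $X$. This is impossible, because distinct monomials of $P$ produce distinct monomials of the derivative.

(ii) We use Theorem 2.1 of \cite{Zhu} with $\gamma=1/16$, together with the parameter bound stated after it. For large $N$, it gives a $[0,1]$-valued ReLU network with two hidden layers of width $O(N)$ and parameters of size $O(N)$, and a centered cube of side $O(\sqrt N)$. Under the uniform distribution on that cube, every sum of at most $e^{cN}$ square-integrable ridge functions has mean squared error at least $3/16-e^{-cN}$ against this network. Rescale the cube to $X$, and apply Corollary~\ref{cor:deep} with $L=2$, $U=O(N)$ and $B=N^{O(1)}$.
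\end{proof}

\begin{thebibliography}{99}

\bibitem{Cybenko} Cybenko, G. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Syst.} \textbf{2}, 303--314 (1989).

\bibitem{Leshno} Leshno, M., Lin, V. Ya., Pinkus, A. \& Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} \textbf{6}, 861--867 (1993).

\bibitem{Pinkus} Pinkus, A. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} \textbf{8}, 143--195 (1999).

\bibitem{Lin} Lin, H. W., Tegmark, M. \& Rolnick, D. Why does deep and cheap learning work so well? \emph{J. Stat. Phys.} \textbf{168}, 1223--1247 (2017).

\bibitem{Rolnick} Rolnick, D. \& Tegmark, M. The power of deeper networks for expressing natural functions. \emph{International Conference on Learning Representations} (2018).

\bibitem{Eldan} Eldan, R. \& Shamir, O. The power of depth for feedforward neural networks. \emph{Conference on Learning Theory}, 907--940 (2016).

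\bibitem{Safran} Safran, I. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. Preprint arXiv:2608.23877.

\bibitem{Zhu} Zhu, Z. \& Ren, J. Depth separation and sharp approximation bounds under product distributions. Preprint arXiv:2612.41251.

\bibitem{Mohedano} Mohedano, R., Batard, T., Velasco-Salido, E., De Los Santos Mendoza, R., Mart\'{\i}nez, J. H., Levine, S. \& Bertalm\'{\i}o, M. Updating the standard neuron model in artificial neural networks. Preprint arXiv:2605.30370.

\bibitem{Bai} Bai, S., Kolter, J. Z. \& Koltun, V. Deep equilibrium models. \emph{Advances in Neural Information Processing Systems} \textbf{32} (2019).

\bibitem{Ni25} Ni, Y. et al. Parallel layer normalization for universal approximation. Preprint arXiv:2505.13142.

\bibitem{Ni26} Ni, Y., Guo, Y., Luo, J., Wu, W. \& Huang, L. Activation-adjacent layer normalization: effects on approximation power. Preprint arXiv:2610.21527.

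\bibitem{BCS} B\"urgisser, P., Clausen, M. \& Shokrollahi, M. A. \emph{Algebraic Complexity Theory} (Springer, 1997).

\bibitem{Burgisser} B\"urgisser, P. The complexity of factors of multivariate polynomials. \emph{Found. Comput. Math.} \textbf{4}, 369--396 (2004).

\bibitem{Berkowitz} Berkowitz, S. J. On computing the determinant in small parallel time using a small number of processors. \emph{Inf. Process. Lett.} \textbf{18}, 147--150 (1984).

\bibitem{Mulmuley} Mulmuley, K. D. \& Sohoni, M. Geometric complexity theory I: an approach to the P vs. NP and related problems. \emph{SIAM J. Comput.} \textbf{31}, 496--526 (2001).

\bibitem{Nisan} Nisan, N. \& Wigderson, A. Lower bounds on arithmetic circuits via partial derivatives. \emph{Comput. Complexity} \textbf{6}, 217--234 (1997).

\bibitem{deBondt} de Bondt, M. \& van den Essen, A. A reduction of the Jacobian conjecture to the symmetric case. \emph{Proc. Amer. Math. Soc.} \textbf{133}, 2201--2205 (2005).

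\bibitem{Wilkie} Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} \textbf{9}, 1051--1094 (1996).

\bibitem{vdD} van den Dries, L. \emph{Tame Topology and O-minimal Structures} (Cambridge University Press, 1998).

\bibitem{Strassen} Strassen, V. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} \textbf{264}, 184--202 (1973).

\bibitem{Trefethen} Trefethen, L. N. \emph{Approximation Theory and Approximation Practice} (SIAM, 2013).

\end{thebibliography}

\end{document}
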